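\documentclass[11pt]{article}
\usepackage{amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\ensuremath{\mathcal P}}
\newcommand{\RR}{\ensuremath{\mathcal R}}

\title{SHORT PROOFS FOR PERFORMING WORK\\ IN THE PRESENCE OF CRASH FAULTS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $t$ synchronous, crash-prone processes communicate by messages
and have to complete $n$ idempotent units of work whenever one of them
survives. Dwork, Halpern, and Waarts showed that $O(n+t)$ work suffices,
either with $O(t\sqrt t)$ messages and $O(n+t)$ rounds, or with $O(t\log t)$
messages and exponentially many rounds. (Idle rounds do not count as work.)
We give short, self-contained proofs of both results, and match or improve
each of their explicit bounds. The first proof uses a new checkpointing
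pattern that preserves a single inequality between counters. The second uses
a pared-down form of the original protocol, and counts its messages by means
of a quantity that increases even when progress is lost.
\end{abstract}

\noindent{\bf Key words.} fault-tolerance, work, Do-All, checkpointing,
distributed systems

\section{Introduction}

When a process crashes, whatever it has done and not yet reported must be
done again. Reporting everything to everyone avoids this waste, but is
expensive in messages. Dwork, Halpern, and Waarts~\cite{DHW} showed that
repeated work and communication can both be kept small, even if all processes
but one may crash. Their proofs are long, largely because they must follow
what each process knows through a succession of takeovers. The purpose of
this paper is to obtain the same results without that bookkeeping.

The model is that of~\cite{DHW}. Processes $0,\dots,t-1$ run in synchronous
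rounds $1,2,\dots$, and all of them know the $n\ge1$ units of work at the
outset. Any unit may safely be repeated. In a round, a process can compute,
perform one unit, and send messages, which arrive by the end of the round. If
it crashes during the round, an arbitrary subset of these messages is
delivered. A process is \emph{retired} once it has crashed or halted, and
\emph{live} until then. A protocol is \emph{correct} if every unit is
performed in every execution in which some process never crashes. We count
units performed (with repetitions), messages, and rounds. The sum of the
first two is the \emph{effort}. Logarithms are to base~2.

The two central theorems of~\cite{DHW} are Theorem~2.8, on their
Protocol~$\mathcal B$, and Theorem~3.8, on their Protocol~$\mathcal C$. The
table compares them with our Protocols \PP\ and \RR. As in~\cite{DHW}, the
first two rows assume that $t$ is a perfect square dividing $n$, and the last
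two that $t$ is a power of~2. Our theorems give bounds, with rounding, for
all $n$ and~$t$.

\begin{center}
\begin{tabular}{llll}
 & work & messages & rounds\\ \hline
$\mathcal B$ \cite{DHW} & $3n$ & $10t\sqrt t$ & $3n+8t$\\
\PP\ (Theorem~\ref{thm:P}) & $3n$ & $8t\sqrt t$ & $3n+4t$\\ \hline
$\mathcal C$ \cite{DHW} & $n+2t$ & $n+8t\log t$ &
   $t(5t+2\log t)(n+t)2^{n+t}$\\
\RR\ (Theorem~\ref{thm:R}) & $n+2t$ & $n+8t\log t$ & $5t(n+t)2^{n+t}$\\ \hline
\end{tabular}
\end{center}

\noindent
Corollary~\ref{cor:R} recovers the variant of $\mathcal C$ that sends only
$O(t\log t)$ messages. We do not treat the parallel Protocol~$\mathcal D$
of~\cite{DHW}, whose analysis is independent of these theorems and is already
short.

The original proof for $\mathcal B$ first analyzes a slower protocol, then
adds a polling phase, and finally shows, by a study of ``activation chains,''
that two processes are never active together. Protocol~\PP\ has no groups and
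no polling. Each process keeps one integer, and the bounds follow from one
invariant (Lemma~\ref{lem:gap}).

The original proof for $\mathcal C$ takes seven lemmas, which deal with
generations and ranks of processes, an ordering of their knowledge, and
time-stamped pointers. We need two. Lemma~\ref{lem:lease} settles the order
of takeovers by halving intervals of time, and Lemma~\ref{lem:count} bounds
the waste by an increasing counter. Neither of our proofs relies on an
outside result.

\subsection{Related Work}

The closest work is~\cite{DHW} itself, and we borrow a good deal from it.
Protocol~\PP\ takes from it the division of the work into $t$ pieces, takeover
in order of process number, and the idea of informing $\sqrt t$ nearby
processes often and the others rarely. What we add is the staggered form of
the checkpoints and the invariant it yields. Protocol~\RR\ is a simplified
Protocol~$\mathcal C$. The binary hierarchy, the round-robin reports, the
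treatment of failure detection as work, and the exponential delays that let
the best-informed process go first are all due to Dwork, Halpern, and Waarts.
What we add is the formulation by queues and leases, and the analysis.

Some ingredients have familiar relatives elsewhere. The recipients of a
checkpoint in \PP\ resemble a row and a column of Maekawa's
grid~\cite{Maekawa}. Handing half of a lease to the recipient of a message is
reminiscent of credit distribution in termination detection~\cite{Mattern}.
Exponential delays were used to save messages by Frederickson and
Lynch~\cite{FL}, and viewing a recovery as a return to a prefix of a log is
standard in rollback recovery~\cite{SY}.

The problem is now known as \emph{Do-All}; see the book~\cite{GS}. Most later
papers, beginning with \cite{DMY,GMY}, also charge for idle steps. In that
more demanding measure, effort $O(n+t^{1.77})$ \cite{CGKS} and
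$O(n+t^{1+\varepsilon})$ \cite{GKS} have been achieved, using expander graphs
and gossip. Fischer and Gelles~\cite{FG} obtain a nearly optimal number of
rounds when at most a constant fraction of the processes crash. These papers
pursue different bounds with heavier tools. We know of no earlier
simplification of the two proofs considered here.

\section{A Linear-Time Protocol with Effort $O(n+t^{3/2})$}

Cut the work into $t$ chunks, and imagine that all processes follow the same
timetable, with process $i$ delayed by about $2i$ chunks. A process skips the
chunks it knows to be done. If process $i+1$ is never more than two chunks
behind process $i$ in what it knows, then its turn cannot come while $i$ is
live, and everything is over in the time needed for $3t$ chunks.

An occasional broadcast to distant processes would destroy this property. A
crash in the middle of it could bring one process up to date and leave its
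neighbor far behind. We therefore update the distant processes one residue
class modulo $\sqrt t$ at a time, in descending order, so that each hears just
after its higher-numbered neighbor. Nearby processes hear after every chunk,
but are told slightly less than the truth.

\subsection{Description of the Algorithm}

Let $s=\lceil\sqrt t\,\rceil$ and $u=\lceil n/t\rceil$. Divide the work into
chunks $1,\dots,t$ of at most $u$ units each, and put
\[
 T(i,c)=(c+2i)(u+1)+i+1 .
\]
Process $i$ keeps a counter $c_i$, initially 0. When it receives a value $v$,
it sets $c_i:=\max(c_i,v)$ at the end of the round. Whenever a round begins
whose number is $T(i,c_i)$, it runs the code in Figure~\ref{fig:P}. We call
lines 2 and~3 \emph{checkpoint $c$}. They take a single round, and the
checkpoint is \emph{completed} if the sender does not crash in that round.
Counters never decrease and never exceed~$t$.

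\begin{figure}[ht]
\begin{tabbing}
XXX\=\kill
1.\> $c:=c_i$;\\
2.\> send the \emph{near} value $c-(j-i)$ to each process $j$ with $i<j<i+s$;\\
3.\> send the \emph{far} value $c$ to each process $j>i$ with
     $c+j\equiv0 \pmod s$;\\
4.\> {\bf if} $c=t$ {\bf then} halt;\\
5.\> $c_i:=c+1$; perform chunk $c+1$ during the next $u$ rounds
\end{tabbing}
\caption{Protocol \PP; code for process $i$ in round $T(i,c_i)$}
\label{fig:P}
\end{figure}

\subsection{Analysis and Proof of Correctness}

\begin{lemma}\label{lem:past}
When process $i$ begins checkpoint $c$,
\begin{itemize}
\item[(a)] chunks $1,\dots,c$ have been performed, and each of the
checkpoints $0,\dots,c-1$ has been completed by a process numbered at
most~$i$;
\item[(b)] every live process $j>i$ has $c_j\ge b$, where $b$ is the integer
with $c-s\le b<c$ and $b+j\equiv0\pmod s$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows by induction on the round. If $c>0$, then either $i$ has
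itself completed checkpoint $c-1$ and performed chunk $c$, or it received the
value $c$ from an earlier checkpoint $c'\ge c$ of a lower-numbered process.
Part (b) is trivial if $b<0$. Otherwise, by (a), a process numbered below $j$
has completed checkpoint $b$, and so has sent $j$ the far value~$b$.
\end{proof}

\begin{lemma}\label{lem:gap}
If $i<j$ are both live at the beginning of a round, then
\[
 c_j+j\ \ge\ c_i+i-1 .
\]
\end{lemma}

\begin{proof}
We use induction on the round. Initially all counters are 0. Since $c_j$
never decreases, we need only consider a round that $i$ and $j$ both survive
and in which $c_i$ rises to a new value $v$. There are three ways this can
happen.

\emph{Process $i$ receives the near value $v$ from some $k<i$.} Then
$v+i=c_k+k$, with $c_k$ taken at the beginning of the round. The inductive
hypothesis for $k$ and $j$ gives $c_j+j\ge v+i-1$.

\emph{Process $i$ receives the far value $v$.} Then $v+i$ is a multiple of
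$s$. Lemma~\ref{lem:past}(b), applied to the sender, gives $c_j\ge b$, where
$b+j$ is a multiple of $s$ and $b+j>(v-s)+i$. Hence $c_j+j\ge b+j\ge v+i$.

\emph{Process $i$ completes checkpoint $c=v-1$.} We need $c_j+j\ge c+i$. If
$j<i+s$, this is ensured by the near value just sent to $j$. If $j\ge i+s$, it
holds because $c_j\ge c-s$ by Lemma~\ref{lem:past}(b).
\end{proof}

\begin{theorem}\label{thm:P}
Protocol \PP\ is correct, and in each of its executions
\begin{itemize}
\item[(a)] the work is at most $3t\lceil n/t\rceil$,
\item[(b)] the number of messages is at most $8t\lceil\sqrt t\,\rceil$,
\item[(c)] no process is live after round $3t\lceil n/t\rceil+4t$.
\end{itemize}
If $t$ is a perfect square dividing $n$, these bounds are $3n$, $8t\sqrt t$,
and $3n+4t$.
\end{theorem}

\begin{proof}
If $i$ is live at the beginning of round $r$, then $T(i,c_i)\ge r$, because
in case of equality $i$ retires or increases its counter. So every process
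retires by round $T(t-1,t)=(3t-2)(u+1)+t$, which gives~(c). A process that
never crashes therefore halts. It does so only after checkpoint $t$, and
correctness follows from Lemma~\ref{lem:past}(a).

If $i<j$ are live at the beginning of round $r$, Lemma~\ref{lem:gap} gives
\begin{equation}\label{eq:order}
 c_j+2j\ \ge\ c_i+2i ,
\end{equation}
and hence $T(j,c_j)>T(i,c_i)\ge r$. Thus $j$ runs its code only after all
lower-numbered processes have retired.

Give the label $a+2i$ to the event that process $i$ starts chunk $a$. At that
moment $c_i\ge a$. If a process $j>i$ starts a chunk $a'$, it does so later,
so $a'$ exceeds the present value of $c_j$, and $a'+2j>a+2i$
by~(\ref{eq:order}). No process starts the same chunk twice, so all labels
are distinct. They lie between 1 and $3t-2$. Hence fewer than $3t$ chunks are
started, which gives~(a).

After each of its checkpoints except the last, a process starts a chunk. So
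there are fewer than $4t$ checkpoints. Each has at most $2s$ messages, which
gives~(b).
\end{proof}

\section{A Protocol with Effort $O(n+t\log t)$}

We begin by recalling the plan of Protocol~$\mathcal C$ of~\cite{DHW}. A
single active process does the work and reports successive units to the
processes in round-robin order. If it crashes, the live process that heard
from it most recently takes over. The danger is that one successor after
another reports to the same run of retired processes, so that all their work
is lost. A successor therefore first polls its way past that run. The polling
must not be lost either, so it is reported in the same way within the
successor's half of the system, and so on recursively.

The point of our analysis is that this polling carries each round robin at
least as far as any earlier report did. Thus, although a takeover restores an
old state, no position in a round robin is ever used for two reports.

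\subsection{Description of the Algorithm}

Let $L=\lceil\log t\rceil$. For $0\le h\le L$, the \emph{block} of process
$i$ at \emph{level} $h$ is the set $B_h(i)$ of processes $j$ with
$\lfloor j/2^h\rfloor=\lfloor i/2^h\rfloor$. Thus $B_0(i)=\{i\}$, and $B_L(i)$
contains all processes. We also let $B_{L+1}(i)$ be the set of the $n$ units
of work.

A \emph{state} consists of a queue $Q(B)$ for each of these sets $B$, and a
set $F$ of performed units and retired processes. All processes begin with
the same state, in which $Q(B)$ lists the members of $B$ in order and $F$ is
empty. A queue changes only at its head, which is either \emph{dropped}
(deleted) or \emph{rotated} (moved to the tail).

Time is divided into \emph{slots} $0,1,\dots$ of $5(n+t)$ rounds each. Along
with its state, a process holds a \emph{lease}, which is an interval of
$2^{n+t-|F|}$ slots. The initial lease of process $i$ begins with slot
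$i\,2^{n+t}$. Until its lease begins, a process only answers polls and
receives reports. A report carries a state and a lease, and these replace the
recipient's own. When its lease begins, the process becomes \emph{active} and
runs the code in Figure~\ref{fig:R}.

\begin{figure}[ht]
\begin{tabbing}
XXX\=XX\=XX\=XX\=\kill
1.\> {\bf for} $h:=0$ {\bf to} $L$ {\bf do}\\
2.\>\> {\bf while} $Q(B_{h+1}(i))$ is not empty {\bf do}\\
3.\>\>\> $x:=$ the head of $Q(B_{h+1}(i))$;\\
4.\>\>\> {\bf if} $x\notin F$ {\bf then} test $x$, and leave the
         {\bf while} loop if $x$ answers;\\
5.\>\>\> drop $x$ from $Q(B_{h+1}(i))$;\\
6.\>\>\> {\bf if} $x\notin F$ {\bf then} \quad\{make a report\}\\
7.\>\>\>\> add $x$ to $F$, and rotate the head $z$ of $Q(B_h(i))$;\\
8.\>\>\>\> send $z$ the state and the second half of the lease, keeping
           the first half;\\
9.\> halt
\end{tabbing}
\caption{Protocol \RR; code for active process $i$}
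\label{fig:R}
\end{figure}

To \emph{test} a unit of work is to perform it; units never answer. To test a
process is to send it a poll and wait one further round for an answer. The
active process answers its own polls, and reports to itself, without using
messages. In a report to itself it just discards the second half of its
lease. We call lines 7 and~8 a \emph{report in $B_h(i)$}, \emph{addressed}
to~$z$. If a crash prevents the message from leaving, we regard the report as
not made.

\subsection{Analysis and Proof of Correctness}

Each report adds a new element to $F$, and $|F|\le n+t$. So a lease can
always be halved when required, and a process makes at most $n+t$ reports.
Each takes at most three rounds, including its test. A process also makes at
most $L$ answered tests, of at most two rounds each. It therefore retires
within the slot in which it becomes active.

The \emph{log} of a state is the sequence of drops and reports, by whatever
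processes, that produced it from the initial state. The log of a process is
that of its current state, and the log of a report is that of the state it
carries. Logs are used only in the analysis.

\begin{lemma}\label{lem:lease}
At most one process is active at any time. The log of the active process has
as a prefix the log of every earlier report addressed to a process that is
still live.
\end{lemma}

\begin{proof}
We show that the following is invariant: \emph{any two live processes have
disjoint leases, and the log of the one with the later lease is a prefix of
the log of the other.}

This holds initially. A lease that is handed out begins after the current
slot, and a process retires within the first slot of its lease, so no live
process has a lease that began before the current slot. Hence, as long as the
invariant holds, an active process is unique and has the earliest lease.
Extending its log therefore preserves the invariant, and so does the
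retirement of any process. When another process receives a report, it obtains
the second-earliest lease, disjoint from all others, and a log equal to the
sender's. This too preserves the invariant.

The recipient's old log was a prefix of the sender's, so the log of a live
process only grows. Thus the log of any report addressed to a live process is
a prefix of that process's log, and hence of the active process's log.
\end{proof}

In particular, every live process answers the polls of the active one. So a
process is dropped or put in $F$ only after it has retired, and a unit only
after it has been performed. It follows that in every state reached while $i$
is live, $i$ is in each of the queues $Q(B_0(i)),\dots,Q(B_L(i))$.

\begin{lemma}\label{lem:count}
Let $0\le h\le L$, $B=B_h(i)$, and $B^+=B_{h+1}(i)$. An execution contains at
most $|B|+|B^+|$ reports in~$B$.
\end{lemma}

\begin{proof}
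Call a drop or a rotation of the head of $Q(B)$ a \emph{move}. For a report
$\rho$ in $B$, let $\mu(\rho)$ be the number of moves in its log. A log has
at most $|B|$ drops from $Q(B)$, and each of its rotations of $Q(B)$ adds a
new member of $B^+$ to $F$. So $1\le\mu(\rho)\le|B|+|B^+|$, and it suffices
to show that $\mu(\rho)<\mu(\rho')$ whenever $\rho'$ is a later report
in~$B$.

This is clear if both have the same sender. Otherwise $h\ge1$, and the sender
$p\in B$ of $\rho'$ became active at some time $\tau$ after $\rho$ was made.
Let $\lambda$ be the longest common prefix of the log of $\rho$ and the log
of $p$ at time $\tau$, and let $a$ be the number of moves in $\lambda$. In
the queue $Q(B)$ as it stands after $\lambda$, let $y$ be the first entry
that is live at time $\tau$. (There is one, since $p$ is in the queue.) Let
$k$ be the number of entries ahead of~$y$.

If the log of $\rho$ had a $(k+1)$st move after $\lambda$, that move would
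drop or rotate $y$. It cannot drop $y$, which is still live at time $\tau$.
If it rotated $y$, it would belong to a report addressed to $y$. By
Lemma~\ref{lem:lease}, the log of that report would be a common prefix longer
than $\lambda$. Hence $\mu(\rho)\le a+k$.

Before making $\rho'$, process $p$ finished iteration $h-1$ of its {\bf for}
loop. Since $Q(B)$ is never empty, it did so by getting an answer from the
head of $Q(B)$. None of the $k$ entries ahead of $y$ can answer after time
$\tau$, so by then the log of $p$ had at least $k$ moves after $\lambda$. The
report $\rho'$ adds one more. Hence $\mu(\rho')\ge a+k+1$.
\end{proof}

\begin{theorem}\label{thm:R}
Protocol \RR\ is correct, and in each of its executions
\begin{itemize}
\item[(a)] the work is at most $n+2t$,
\item[(b)] the number of messages is at most $n+8t\lceil\log t\rceil$,
\item[(c)] no process is live after round $5t(n+t)2^{n+t}$.
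\end{itemize}
\end{theorem}

\begin{proof}
All leases lie within the first $t\,2^{n+t}$ slots, which gives~(c). A process
that never crashes becomes active, and halts only when its queue of units is
empty. Since only performed units are dropped, the protocol is correct.

Every unanswered test is followed by a report, unless the tester crashes
first, which happens at most $t$ times in all. By Lemma~\ref{lem:count} there
are at most $n+t$ reports at level $L$. This gives~(a).

For (b) we may assume $L\ge1$, since a lone process sends nothing. The blocks
at a level $h<L$ partition the processes, and each block at level $h+1$
contains at most two of them. So Lemma~\ref{lem:count} allows at most $3t$
reports at level $h$. Reports at level 0 need no message. The messages are
therefore
\begin{itemize}
\item at most $(n+t)+3t(L-1)$ reports,
\item at most $3tL+t$ unanswered polls, and
\item at most $tL$ answered polls, together with their answers.
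\end{itemize}
The total is at most $n+8tL-t$. Thus (b) holds even if each process is also
charged for the one message that its crash may have cut off.
\end{proof}

As in~\cite{DHW}, reporting the work in chunks removes the term $n$ from the
message bound.

\begin{corollary}\label{cor:R}
There is a correct protocol that performs at most $3(n+t)$ units of work,
sends at most $t+8t\lceil\log t\rceil$ messages, and leaves no process live
after round $5t(n+t)2^{\min(n,t)+t}$.
\end{corollary}

\begin{proof}
Divide the work into $m=\min(n,t)$ chunks of at most $\lceil n/t\rceil$ units
each. Run \RR\ with the $m$ chunks in place of the $n$ units, but keep slots
of $5(n+t)$ rounds. An active process needs at most $n+m+3t+2L\le5(n+t)$
rounds, so it still retires within its slot, and the analysis above applies.
At most $m+2t\le3t$ chunks are started, and the three bounds follow.
\end{proof}

The time bound here is at most the bound $t(2n+3t+2\log t)(n+t)2^{n+t}$
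of~\cite[Corollary~3.9]{DHW}.

\section{Conclusions}

We have rederived the two sequential bounds of Dwork, Halpern, and Waarts,
each from two short lemmas. For the linear-time bound, it is enough to
arrange the checkpoints so that an interrupted one cannot leave a process far
behind its lower-numbered neighbor. For the $O(t\log t)$ message bound, it is
enough to see that a takeover never reuses a position in a round robin.

Our proofs do not settle the questions raised in~\cite{DHW} about optimizing
messages and time together, or about lower bounds on messages. In particular,
we do not know whether $O(n+t)$ work can be combined with both $O(t\log t)$
messages and $O(n+t)$ rounds.

\begin{thebibliography}{99}

\bibitem{CGKS} B.~S. Chlebus, L.~G\c{a}sieniec, D.~R. Kowalski, and A.~A.
Schwarzmann, \emph{Doing-it-all with bounded work and communication},
arXiv:1409.4711.

\bibitem{DMY} R.~De~Prisco, A.~Mayer, and M.~Yung, \emph{Time-optimal
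message-efficient work performance in the presence of faults}, in Proc. 13th
ACM Symposium on Principles of Distributed Computing, 1994.

\bibitem{DHW} C.~Dwork, J.~Y. Halpern, and O.~Waarts, \emph{Performing work
efficiently in the presence of faults}, SIAM J. Comput., 27 (1998),
pp.~1457--1491; arXiv:cs/0006008.

\bibitem{FG} O.~Fischer and R.~Gelles, \emph{The task completion problem and
its application to crash-resilient computation}, arXiv:2605.17961.

\bibitem{FL} G.~N. Frederickson and N.~A. Lynch, \emph{Electing a leader in a
synchronous ring}, J. ACM, 34 (1987), pp.~98--115.

\bibitem{GMY} Z.~Galil, A.~Mayer, and M.~Yung, \emph{Resolving message
complexity of Byzantine agreement and beyond}, in Proc. 36th IEEE Symposium
on Foundations of Computer Science, 1995.

\bibitem{GKS} C.~Georgiou, D.~R. Kowalski, and A.~A. Shvartsman,
\emph{Efficient gossip and robust distributed computation}, Theoret. Comput.
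Sci., 347 (2005), pp.~130--166.

\bibitem{GS} C.~Georgiou and A.~A. Shvartsman, \emph{Do-All Computing in
Distributed Systems}, Springer, 2008.

\bibitem{Maekawa} M.~Maekawa, \emph{A $\sqrt N$ algorithm for mutual
exclusion in decentralized systems}, ACM Trans. Comput. Systems, 3 (1985),
pp.~145--159.

\bibitem{Mattern} F.~Mattern, \emph{Global quiescence detection based on
credit distribution and recovery}, Inform. Process. Lett., 30 (1989),
pp.~195--200.

\bibitem{SY} R.~E. Strom and S.~Yemini, \emph{Optimistic recovery in
distributed systems}, ACM Trans. Comput. Systems, 3 (1985), pp.~204--226.

\end{thebibliography}
\end{document}
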